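# Sharp limits for extending the Weibull Poisson, geometric and logarithmic models to negative parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Weibull power series (EWPS) distributions of Morais and Ferrari (2014) arise when the parameter $\theta$ of a model for series systems is given a negative value. We determine how far this extension is controlled by the series systems from which it starts. Suppose that a power series gives lifetime laws within total variation distance $\varepsilon$ of the Weibull Poisson laws for every $\theta>0$, and let $L=\log(1/\varepsilon)\to\infty$. We prove that its extension exists down to $\theta\sim-L/8$ and may cease to exist there. At $\theta=-cL$ with $0<c<3-2\sqrt2$, the largest distance to the Weibull Poisson law, among the extensions that exist, is $\varepsilon^{1+c-\sqrt{8c}+o(1)}$. For $c>3-2\sqrt2$ the extension, suitably scaled, can approach any absolutely continuous lifetime law. If it is known to describe a parallel system with the same Weibull components, the stable range grows to $|\theta|=o(1/\varepsilon)$ and no further. We also give the minimax exponent for estimating the extension when the coefficients are comparable to Poisson ones, a single EWPS family that is dense in the absolutely continuous lifetime laws, and sharp exponents for the geometric and logarithmic series.

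## 1 Introduction

The strength of a fiber, or the lifetime of a machine, is often modeled by a system whose number of components is not observed. If the first failure stops the system, the lifetime is the minimum of a random number of random variables. The law of that number is usually taken to be Poisson, geometric or logarithmic, and this choice is believed only approximately. It is then natural to ask which conclusions survive a small change in it.

Marshall and Olkin (1997) studied geometric minima and maxima, and Kus (2007) studied Poisson minima of exponential variables. Morais and Barreto-Souza (2011) combined Weibull components with a general power series count, indexed by $\theta>0$. Valero and Ginebra (2025) described the algebraic structure of such constructions. For Weibull mixtures with an unknown mixing law, Ishwaran (1996) found optimal estimation rates under moment conditions.

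Morais and Ferrari (2014) observed that the Weibull power series formula remains a density on an interval of negative $\theta$. For the Poisson, geometric and logarithmic series, the new laws describe parallel systems. Their preferred model for the strength of coconut fibers has the Poisson series and $\theta\approx-10$. The construction is an analytic continuation in $\theta$, so exact knowledge of the series systems determines the extension.

Here we ask how far approximate knowledge determines it. Near the Poisson series there is a sharp transition. Series systems known to accuracy $\varepsilon$ determine the extension, where it exists, for $|\theta|$ up to about $(3-2\sqrt2)\log(1/\varepsilon)$. Beyond that point they place no restriction on its shape.

The instability of analytic continuation is classical. Quantitative results are given by Demanet and Townsend (2019), by Trefethen (2020) and, for entire functions, by Batenkov et al. (2019). In statistics, Orlitsky et al. (2016) found a logarithmic range for extrapolating species counts. We borrow the use of the three-lines theorem for generating functions from Polyanskiy et al. (2017), and Laguerre perturbations like those of Section 5 appear in Jana et al. (2020). In our problem only normalized laws are compared, and an example must keep both its coefficients and its continued density non-negative. To our knowledge, the thresholds below and the transition to arbitrary laws are new.

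Section 2 fixes the notation, and Section 3 contains the main results. Section 4 deals with estimation, and Section 5 with the coconut fiber fit. Section 6 treats the geometric and logarithmic series, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Brief review of EWPS distributions

By a *power series* we mean $C(x)=\sum_{n\ge1}a_nx^n$ with $a_n\ge0$, $a_1>0$ and radius of convergence $s>0$. Let $s^*$ be the largest zero of $C'$ in $(-s,0)$, or $-s$ if there is none. For $\lambda,\alpha>0$ and $\theta\in(s^*,s)$, the law ${\rm EWPS}(\lambda,\alpha,\theta;C)$ has survival function
$$\Pr(Y>y)=\frac{C\big(\theta e^{-(y/\lambda)^\alpha}\big)}{C(\theta)},\qquad y>0.\tag{1}$$
At $\theta=0$ it is the Weibull law. For $\theta>0$ it is the law of the minimum of $N$ independent ${\rm Weibull}(\lambda,\alpha)$ variables, where $\Pr(N=n)=a_n\theta^n/C(\theta)$. Multiplying $C$ by a positive constant does not change (1).

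Let $P_{\theta,C}$ be the law of $U=\exp\{-(Y/\lambda)^\alpha\}$. Its distribution function is $C(\theta u)/C(\theta)$, and its density on $(0,1)$ is proportional to $C'(\theta u)$. When $\theta=-R<0$, the variable $RU$ has density $C'(-r)/|C(-R)|$ on $(0,R)$.

We write $d(P,P')=\sup_A|P(A)-P'(A)|$. Two EWPS laws with the same $\lambda$ and $\alpha$ are at the same distance as the corresponding laws of $U$. For non-negative functions $f,g$ with positive finite integrals, the triangle inequality gives
$$d\left(\frac f{\int f},\frac g{\int g}\right)\le\frac{\int|f-g|}{\int g}.\tag{2}$$

## 3 The range of the extension near the Poisson series

**Definition 3.1.** A power series $C$ is *$\varepsilon$-close* to a power series $D$ if they have the same radius $s$ and $d(P_{\theta,C},P_{\theta,D})\le\varepsilon$ for all $\theta\in(0,s)$.

Let $C_0(x)=e^x-1$ be the Poisson series, and let $\mathcal N_\varepsilon$ be the set of power series that are $\varepsilon$-close to it. Throughout, $0<\varepsilon<1$ and $L=\log(1/\varepsilon)$.

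Propositions 3.1 and 3.8 of Morais and Ferrari (2014) give the existence of the extension and, under a parallel system characterization, its hazard rate order. Our first result locates the range on which closeness alone guarantees both.

**Proposition 3.2.** *For all sufficiently small $\varepsilon$, the following hold with $R_0=L/8-2\log L$.*

*(i) Every $C\in\mathcal N_\varepsilon$ has $s^*<-R_0$. If $Y_\theta\sim{\rm EWPS}(\lambda,\alpha,\theta;C)$ and $-R_0\le\theta_1<\theta_2\le0$, then $Y_{\theta_2}$ is smaller than $Y_{\theta_1}$ in the hazard rate order.*

*(ii) Some $C\in\mathcal N_\varepsilon$ has $s^*>-L/8-\log L$.*

*Proof.* See Appendix.

Many members of $\mathcal N_\varepsilon$ can be extended further, and the main result describes what their extensions can be. Put
$$c_*=3-2\sqrt2\approx0.1716,\qquad\psi(c)=1+c-\sqrt{8c}.$$
The function $\psi$ decreases on $[0,2]$, with $\psi(0)=1$ and $\psi(c_*)=0$. Let $\mathcal B$ be the set of power series with $1/2\le n!\,a_n\le3/2$ for all $n$, and let $\mathcal B_\infty$ consist of its members with $s^*=-\infty$.

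**Proposition 3.3.** *Let $\varepsilon\to0$, and let $R=R(\varepsilon)$ satisfy $R/L\to c\in(0,\infty)$.*

*(i) If $c<c_*$, then*
$$\sup\big\{d(P_{-R,C},P_{-R,C_0}):C\in\mathcal N_\varepsilon,\ s^*<-R\big\}=\varepsilon^{\psi(c)+o(1)}.$$

*(ii) If $c>c_*$, then for every $\alpha>0$ and every absolutely continuous law $F$ on $(0,\infty)$ there are $C_\varepsilon\in\mathcal N_\varepsilon$ such that ${\rm EWPS}(R^{1/\alpha},\alpha,-R;C_\varepsilon)\to F$ in total variation.*

*The power series in (ii), and those giving the lower bound in (i), can be chosen in $\mathcal B_\infty$ and with*
$$\left|\frac{dP_{\theta,C}}{dP_{\theta,C_0}}-1\right|\le\varepsilon\qquad\text{for all }\theta>0.\tag{3}$$

*Proof.* See Appendix.

In the regression model with logarithmic link, an intercept absorbs the factor $R^{1/\alpha}$. Part (ii) then produces in the limit every model $Y=e^{x^\top\beta}Y_0$ with an absolutely continuous positive error $Y_0$.

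Imposing closeness on the coefficients changes only the constant. If $|n!\,a_n-1|\le\varepsilon$ for all $n$, then $|C'(-r)-e^{-r}|\le\varepsilon e^r$. By (2), the distance at $-R>s^*$ is at most $\varepsilon e^R$, which tends to zero for $c<1$. For $c>1$, the examples constructed for (ii) satisfy this stronger condition. The transition therefore moves to $c=1$.

A physical interpretation helps much more. Say that $C$ is *parallel at $-R$* if $s^*<-R$ and ${\rm EWPS}(\lambda,\alpha,-R;C)$ is the law of the maximum of $M$ independent ${\rm Weibull}(\lambda,\alpha)$ variables. Here $M\ge1$ is an independent count with any distribution.

**Proposition 3.4.** *Let $\varepsilon\to0$ and $R=R(\varepsilon)\to\infty$. Then*
$$\sup\big\{d(P_{-R,C},P_{-R,C_0}):C\in\mathcal N_\varepsilon\text{ parallel at }-R\big\}\to0$$
*if and only if $\varepsilon R\to0$.*

*Proof.* See Appendix.

## 4 Estimation

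In Proposition 3.3(ii) the power series depends on the target $F$. If $\theta$ is unrestricted, one power series serves for all targets.

**Proposition 4.1.** *For every $\varepsilon\in(0,1)$ there is $C\in\mathcal N_\varepsilon\cap\mathcal B_\infty$, with $|n!\,a_n-1|\le\varepsilon$ for all $n$, such that:*

*(i) for any fixed $\lambda$ and $\alpha$, every absolutely continuous law on $(0,\infty)$ is the total variation limit of ${\rm EWPS}(\lambda,\alpha,\theta_j;C)$ along some sequence $\theta_j\to-\infty$;*

*(ii) the likelihood of the EWPS regression model is unbounded in $\theta$, for every sample and all values of the other parameters.*

*Proof.* See Appendix.

This $C$ is not odd, so its EWPS family is identifiable by Proposition 3.4 of Morais and Ferrari (2014). Their Proposition 4.2 concerns consistent roots of the likelihood equations. For this $C$, no such root can be found by global maximization.

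We next consider estimating the extension from series systems under favorable conditions. The parameters $\lambda$ and $\alpha$ are known, and $C\in\mathcal B_\infty$ is unknown. The experimenter chooses $\theta_1,\dots,\theta_n>0$, possibly sequentially, and observes one new lifetime at each value. Let
$$\mathcal R_n(c)=\inf\ \sup_{C\in\mathcal B_\infty}E\,d\big(\widehat P,P_{-c\log n,\,C}\big),$$
where the infimum is over all designs and all estimated laws $\widehat P$.

**Proposition 4.2.** *If $0<c<3/2-\sqrt2$, then $\mathcal R_n(c)=n^{-(1/2+c-2\sqrt c)+o(1)}$. If $c>3/2-\sqrt2$, then $\mathcal R_n(c)\to1$.*

*Proof.* See Appendix.

## 5 Application to the coconut fiber fit

Morais and Ferrari (2014, Table 2) report $\widehat\theta=-10.019$ for the Poisson series. We give explicit examples at this value. Let $\Lambda_n$ be the Laguerre polynomials and $J_0$ the Bessel function. For $t>0$,
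$$\sum_{n\ge0}\Lambda_n(t)\frac{x^n}{n!}=e^xJ_0(2\sqrt{tx}),\qquad|\Lambda_n(t)|\le e^{t/2}$$
(Szegő, 1975, (5.1.16) and (7.21.3)). Hence $a_n=\{1\pm e^{-t/2}\Lambda_{n-1}(t)\}/n!$ defines power series $C_\pm$. They are $e^{-t/2}$-close to $C_0$, by (2) and the bound $|J_0|\le1$ on the real line. On the negative axis,
$$C_\pm'(-r)=e^{-r}\big\{1\pm e^{-t/2}I_0(2\sqrt{tr})\big\},\qquad I_0(x)=\frac1\pi\int_0^\pi e^{x\cos\varphi}d\varphi .$$
We have $I_0(x)\le e^x$ for $x\ge0$. The inequality $\cos\varphi\ge1-\varphi^2/2$ gives $I_0(x)\ge0.99\,e^x/\sqrt{2\pi x}$ for $x\ge1$.

For $t=140$ we get $I_0(2\sqrt{1400})>e^{71}$, so $C_-'(-10)<0$. Thus $\widehat\theta$ lies outside the parameter space of a power series that is $4\times10^{-31}$-close to $C_0$.

For $t=90$, the power series $C_+$ is $3\times10^{-20}$-close to $C_0$ and has $s^*=-\infty$. The concave function $2\sqrt{90r}-r-45$ is below $-7.5$ on $[0,5]$ and at least $2.9+2.1(r-9)$ on $[9,10]$. Therefore
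$$\int_0^5C_+'(-r)\,dr<1.003,\qquad\int_9^{10}C_+'(-r)\,dr\ge\frac{e^5-e^{2.9}}{2.1\times20}>3.1 .$$
With $R=10.019$, the event $\{RU>5\}$ has probability above $0.75$ under $C_+$ and below $e^{-5}$ under $C_0$. A load that breaks fewer than $0.7\%$ of the fibers under the fitted model would break more than $75\%$ of them under $C_+$, with the same parameters.

This does not put the quality of the fit in question. It shows that the fitted law depends on the exact formula $e^x-1$, or on the parallel interpretation, and cannot be justified by approximately Poisson behavior of series systems.

## 6 Discussion of the geometric and logarithmic series

For $D(x)=x/(1-x)$ and $D(x)=-\log(1-x)$ we have $s=1$. Morais and Ferrari (2014, Section 7) note that (1) can then be continued to all $\theta<1$. The two parts of the negative axis behave differently. Let
$$\omega(r)=1-\frac4\pi\arctan\sqrt r,$$
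the classical harmonic measure at $-r$ of the slit $[0,1)$ in the unit disk.

**Proposition 6.1.** *Let $D$ be the geometric or the logarithmic series.*

*(i) Fix $0<R<1$. For small $\varepsilon$, every $C$ that is $\varepsilon$-close to $D$ has $s^*<-R$. As $\varepsilon\to0$, the supremum of $d(P_{-R,C},P_{-R,D})$ over these $C$ is $\varepsilon^{\omega(R)+o(1)}$.*

*(ii) Fix $R>1$, $\alpha>0$ and $\varepsilon\in(0,1)$. Let $\lambda>0$ vary, and let $C$ vary over the power series $\varepsilon$-close to $D$ for which $C-D$ is a polynomial and $C'>0$ on $(-\infty,1)$. The laws (1) with $\theta=-R$ are dense, in total variation, in the absolutely continuous laws on $(0,\infty)$.*

*Proof.* See Appendix.

## 7 Concluding remarks

For each of the three power series fitted by Morais and Ferrari (2014), we found the point at which approximate knowledge of the series systems stops controlling the extension. It is $\theta\sim-(3-2\sqrt2)\log(1/\varepsilon)$ in the Poisson case and $\theta=-1$ in the other two. We obtained the exact error exponent before that point and, up to scale, arbitrary absolutely continuous limits after it. In the Poisson case a parallel interpretation enlarges the stable range exponentially. We have not treated the boundary cases $c=c_*$ and $R=1$, or other reference series.

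## Appendix

We write $\tau=\sqrt{8L}$ and use $K$ for absolute constants, which may change from line to line. In the two lemmas, $\varepsilon$ is sufficiently small.

**Lemma A.1.** *Let $D\in\mathcal B$, let $C$ be an entire power series with $C(1)=D(1)$, and let $m=\lceil2L^2\rceil$. Suppose that*
$$\left|\frac{C(lu)}{C(l)}-\frac{D(lu)}{D(l)}\right|\le\varepsilon,\qquad0\le u\le1,\quad l=1,\dots,m.\tag{A.1}$$
*Then*
$$|C(x)-D(x)|\le K\varepsilon(1+x)e^x,\qquad0\le x\le m,\tag{A.2}$$
$$|C'(z)-D'(z)|\le KL^3\varepsilon\,|e^z|\,e^{\sqrt{8L|z|}},\qquad z\in\mathbb C,\ |z|\le L/4.\tag{A.3}$$

*Proof.* For $l\ge2$ we have $D(l-1)/D(l)\ge1/\{3(e+1)\}>1/12$. Taking $u=(l-1)/l$ in (A.1) shows that $C(l-1)/C(l)$ equals $D(l-1)/D(l)$ up to a relative error of at most $12\varepsilon$. Since $m\varepsilon\to0$, multiplying these relations gives $|C(l)/D(l)-1|\le Kl\varepsilon$. For $l-1\le x\le l$,
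$$|C(x)-D(x)|\le\varepsilon C(l)+D(x)\,|C(l)/D(l)-1|,$$
and (A.2) follows. The coefficients are non-negative, so we also have
$$|C(z)-D(z)|\le C(|z|)+D(|z|)\le Ke^{|z|},\qquad|z|\le m.$$

Let $H(w)=e^{-w^2}\{C(w^2)-D(w^2)\}$, with $w=\xi+i\eta$. For $|w|^2\le m$ we have $|H(w)|\le Ke^{2\eta^2}$, and $|H(w)|\le KL^2\varepsilon$ if $w$ is real. Consider
$$G(w)=H(w)\exp(i\tau w-w^2/L)$$
on the rectangle $|\xi|\le L$, $0\le\eta\le\sqrt{L/2}=\tau/4$. There $|w|^2\le m$ and
$$|G(w)|=|H(w)|\exp\{-\tau\eta+(\eta^2-\xi^2)/L\}.$$
On the lower side, $|G|\le KL^2\varepsilon$. On the upper side, $2\eta^2-\tau\eta=-L$, so $|G|\le K\varepsilon$. On the vertical sides, $2\eta^2-\tau\eta\le0$ and $\xi^2/L=L$, so again $|G|\le K\varepsilon$. By the maximum principle, $|G|\le KL^2\varepsilon$ on the rectangle.

Every $z$ with $|z|\le L/2$ has a square root in the rectangle, with $\eta\le\sqrt{|z|}$ and $\xi^2\le L/2$. Hence
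$$|C(z)-D(z)|\le KL^2\varepsilon|e^z|e^{\tau\sqrt{|z|}}.$$
Cauchy's estimate on circles of radius $1/L$ gives (A.3), because $\tau\sqrt{|z|+1/L}\le\tau\sqrt{|z|}+\sqrt8$. $\square$

After multiplication by a constant, every $C\in\mathcal N_\varepsilon$ satisfies the hypotheses of Lemma A.1 with $D=C_0$. We use this normalization when proving upper bounds.

**Lemma A.2.** *Let $Q$ be a real polynomial of degree $j$, let $k=2j+2$ and $0<\sigma<1$, and let $B$ be one of the entire functions*
$$B_1(z)=\varepsilon e^z\left(\frac{\sin(\tau\sqrt z/k)}{\tau\sqrt z/k}\right)^k,\qquad B_2(z)=\varepsilon e^{-\sigma z}.$$
*There is $\kappa>0$, independent of $\varepsilon$ and of $R\ge1$, such that for either sign*
$$C(0)=0,\qquad C'(z)=e^z\pm\kappa R^{-j}Q(z+R)B(z)\tag{A.4}$$
*defines a member of $\mathcal B\cap\mathcal N_\varepsilon$ satisfying (3). If $B=B_2$, then $|n!\,a_n-1|\le\varepsilon$ for all $n$.*

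*Proof.* We use $|\sin\zeta/\zeta|\le e^{|{\rm Im}\,\zeta|}\min(1,|\zeta|^{-1})$. With $\eta=|{\rm Im}\sqrt z|$ and $\tau\ge k$, this gives
$$|B_1(z)|\le\varepsilon\,e^{|z|-2\eta^2+\tau\eta}\min(1,|z|^{-j-1}).$$
Here $\tau\eta-2\eta^2\le\tau^2/8=L$, and $\eta=0$ on the positive axis. Moreover, $R^{-j}|Q(z+R)|$ is at most a constant times $(1+|z|)^j$. For small $\kappa$, the function $\Delta(z)=C'(z)-e^z$ therefore satisfies
$$|\Delta(z)|\le\frac{e^{|z|}}{4(1+|z|)}\quad(z\in\mathbb C),\qquad|\Delta(x)|\le\frac{\varepsilon e^x}4\quad(x\ge0).$$
The same holds for $B_2$, with an extra factor $\varepsilon$ in the first bound.

Cauchy's estimate on $|z|=n$, together with $n!\le e\sqrt n\,(n/e)^n$, gives $|\Delta^{(n)}(0)|\le e\sqrt n/\{4(1+n)\}<1/2$ for $n\ge1$. Also $|\Delta(0)|\le1/4$. Since $n!\,a_n=1+\Delta^{(n-1)}(0)$ is real, the claims about the coefficients follow. For $\theta>0$, the density ratio lies between $(1-\varepsilon/4)/(1+\varepsilon/4)$ and its reciprocal, which gives (3). $\square$

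On the negative axis,
$$B_1(-r)=\varepsilon e^{-r}\left(\frac{\sinh\zeta}\zeta\right)^k,\qquad\zeta=\frac{\tau\sqrt r}k .$$
Thus (A.4), with the plus sign and $Q\ge0$, has $s^*=-\infty$. From $e^\zeta/(1+2\zeta)\le\sinh\zeta/\zeta\le e^\zeta$ we obtain
$$(1+4L)^{-k}\le\frac{B_1(-r)}{\exp(-L-r+\sqrt{8Lr})}\le1,\qquad0\le r\le2L.\tag{A.5}$$
The exponent $-L-r+\sqrt{8Lr}=-L\psi(r/L)$ is increasing on this interval.

**Proof of Proposition 3.2**

(i) Let $h(z)=e^{-z}C'(z)-1$. For $|z|\le R_0+1$ we have $\sqrt{8L|z|}\le L-8\log L+4$, so (A.3) gives $|h(z)|\le KL^{-5}$. By Cauchy's estimates, $h'$ and $h''$ are also $O(L^{-5})$ on $[-R_0,0]$. Hence $C'>0$ on this interval, and $\ell=\log C'$ satisfies
$$\ell'(x)+x\ell''(x)=1+O(L^{-4})>0.$$
At $x=\theta u$ the left side equals $\partial_\theta\partial_u\ell(\theta u)$. So $C'(\theta_2u)/C'(\theta_1u)$ increases in $u$, and therefore decreases in $y$. This is the likelihood ratio order, which implies the hazard rate order.

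(ii) Use (A.4) with $Q=1$, $B=B_1$ and the minus sign. At $r=L/8+\log L$ we have $\sqrt{8Lr}=L+4\log L+o(1)$. By (A.5) with $k=2$, $\kappa e^rB_1(-r)\to\infty$. Hence $C'(-r)<0$ for small $\varepsilon$. $\square$

**Proof of Proposition 3.3**

(i) Since $c_*<1/4$, (A.3) gives
$$\int_0^R|C'(-r)-e^{-r}|\,dr\le KL^4\varepsilon^{\psi(R/L)}.$$
The upper bound follows from (2).

For the lower bound, use (A.4) with $Q=1$, $B=B_1$ and the plus sign. By (A.5) and $0<\psi(c)<1$,
$$\delta:=\kappa\int_0^RB_1(-r)\,dr=\varepsilon^{\psi(c)+o(1)},\qquad\delta_0:=\kappa\int_0^1B_1(-r)\,dr=o(\delta).$$
Put $b=1-e^{-1}$ and $Z=1-e^{-R}$. The probabilities of $\{RU\le1\}$ under $C_0$ and $C$ differ by
$$\frac bZ-\frac{b+\delta_0}{Z+\delta}=\frac{b\delta-Z\delta_0}{Z(Z+\delta)},\tag{A.6}$$
which is of exact order $\delta$.

(ii) If $c\le1$, take $B=B_1$ and put $\sigma=\sqrt{2/c}-1>0$. If $c>1$, take $B=B_2$ with $1/c<\sigma<1$. Let $Q$ be the square of a real polynomial, normalized so that $q(v)=e^{-\sigma v}Q(v)$ is a density on $(0,\infty)$. Define $C$ by (A.4) with the plus sign.

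In both cases $B(-R)$ grows at least like a positive power of $1/\varepsilon$. For $B_1$ this follows from (A.5) and $\psi(c)<0$, and for $B_2$ from $\sigma c>1$. Hence $W:=\kappa R^{-j}B(-R)\to\infty$.

The function $r\mapsto\log B(-r)$ is concave. For $B_1$ this follows from $\sinh\zeta/\zeta=\prod_{l\ge1}\{1+\zeta^2/(\pi l)^2\}$, and the derivative is
$$-1+\sqrt{2L/r}\,(\coth\zeta-1/\zeta).$$
In both cases the derivative at $R-v$ tends to $\sigma$, uniformly for bounded $v$. Consequently $B(v-R)/B(-R)\to e^{-\sigma v}$ locally uniformly. By concavity, this ratio is eventually at most $e^{-\sigma v/2}$ on $[0,R]$.

The density of $V=R(1-U)$ on $(0,R)$ is proportional to
$$\frac{C'(v-R)}W=\frac{e^{v-R}}W+Q(v)\frac{B(v-R)}{B(-R)}.$$
This converges to $q$ locally uniformly, and its integral tends to $1$ by dominated convergence. With $\lambda=R^{1/\alpha}$ we have $V=R(1-e^{-Y^\alpha/R})$. So the density of $Y^\alpha$ converges to $q$ pointwise, and in $L^1$ by Scheffé's lemma.

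Finally, the functions $e^{-\sigma v/2}p(v)$, with $p$ a polynomial, are dense in $L^2(0,\infty)$ by completeness of the Laguerre system. Since $\|f^2-g^2\|_1\le\|f-g\|_2\|f+g\|_2$, densities of the form $q$ approximate every density in $L^1$. Apply this to the image of $F$ under $y\mapsto y^\alpha$, and let $Q$ change sufficiently slowly with $\varepsilon$. $\square$

**Proof of Proposition 3.4**

Suppose that $\varepsilon R\to0$, and let $C\in\mathcal N_\varepsilon$ be parallel at $-R$. All estimates below are uniform in $C$. The hypothesis means that $1-C(-Ru)/C(-R)=E(1-u)^M$. Equivalently,
$$C(x)-C(-R)=\sum_{l\ge1}w_l(1+x/R)^l,\qquad w_l=|C(-R)|\Pr(M=l).\tag{A.7}$$
This is the Taylor expansion of an entire function, so it holds for all $x$.

Put $\rho=1+1/R$ and $x_\nu=R(\rho^\nu-1)\in[0,31]$ for $\nu=0,\dots,5$. Let
$$A(t)=(t-1)(t-e)^4=\sum_{\nu=0}^5A_\nu t^\nu .$$
By (A.7), $A(1)=0$ and (A.2),
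$$\sum_lw_lA(\rho^l)=\sum_\nu A_\nu C(x_\nu)=\sum_\nu A_\nu e^{x_\nu}+O(\varepsilon).$$
Now $e^{x_\nu}=e^\nu\{1+\nu(\nu-1)/(2R)\}+O(R^{-2})$ and $A(e)=A''(e)=0$. So the right side is $O(R^{-2}+\varepsilon)$.

Every term on the left is non-negative. For $1\le l\le R/2$ we have $A(\rho^l)\ge(e-\sqrt e)^4/R>1/R$. Therefore
$$\sum_{l\le R/2}w_l=O(R^{-1}+\varepsilon R)\to0.$$
For fixed $T\ge1$, (A.7) now gives $C(-T)-C(-R)\le o(1)+e^{-T/2}|C(-R)|$.

By (A.3), $C'(-r)\to e^{-r}$ uniformly on $[0,T]$. In particular $|C(-R)|\ge1/2$ eventually, so $\Pr(RU>T)\le e^{-T/2}+o(1)$. Also, the conditional law of $RU$ given $RU\le T$ converges in total variation to the standard exponential law truncated at $T$. The same statements hold for $C_0$. Letting $T\to\infty$ proves sufficiency.

For necessity, take $C(x)=C_0(x)+\varepsilon x$. It lies in $\mathcal N_\varepsilon$ by (2). All its derivatives are positive on the real line, so it has the form (A.7) and is parallel at $-R$. Under $C$ we have $\Pr(U>1/2)\ge\varepsilon R/(2+2\varepsilon R)$, while under $C_0$ this probability tends to zero. $\square$

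**Proof of Proposition 4.1**

We use the standard block construction of universal series (see Grosse-Erdmann, 1999). List the non-zero polynomials with rational coefficients as $p_1,p_2,\dots$, each appearing infinitely often. Start from $f_0(x)=e^x$ and $r_0=1$.

Given $f_{j-1}$, equal to $e^x$ plus a polynomial, choose an integer $\nu_j\ge1$ with $f_{j-1}(-r)=O(r^{\nu_j-1})$ as $r\to\infty$. Put
$$T_j(u)=p_j(u)^2\{1-(1-u)^{k_j}\}^{2\nu_j},$$
with the integer $k_j$ so large that the last factor is at least $1-1/j$ on $[1/j,1]$. Define
$$\Delta_j(x)=r_j^{\nu_j}T_j(-x/r_j),\qquad f_j=f_{j-1}+\Delta_j .$$
Since $u^{2\nu_j}$ divides $T_j$, all coefficients of $\Delta_j$ tend to zero as $r_j\to\infty$. We can therefore choose $r_j>r_{j-1}+1$ such that
$$|\Delta_j^{(n)}(0)|\le2^{-j-1}\varepsilon e^{-r_{j-1}}\quad(n\ge0),\qquad\max_{0\le r\le r_j}f_{j-1}(-r)\le r_j^{\nu_j}/j .$$

Let $C(0)=0$ and $C'=e^x+\sum_j\Delta_j$. Then $|n!\,a_n-1|\le\varepsilon/2$, and $C'>0$ on the real line because each $\Delta_j\ge0$. By (2), $C\in\mathcal N_\varepsilon\cap\mathcal B_\infty$. For $l>j$ we have $|\Delta_l|\le2^{-l}$ on $[-r_j,0]$, so
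$$\big|r_j^{-\nu_j}C'(-r_ju)-T_j(u)\big|\le1/j+2^{-j},\qquad0\le u\le1.$$
Along the indices with $p_j=p$, the density of $P_{-r_j,C}$ thus converges boundedly on $(0,1]$ to $p^2/\int_0^1p^2$. These limits are dense in $L^1$ among the densities on $(0,1)$, which proves (i).

With the other parameters fixed, the likelihood is a positive constant times the product of the density of $P_{\theta,C}$ at finitely many points of $(0,1)$. By the Weierstrass theorem, $p^2/\int_0^1p^2$ can be made arbitrarily large at all these points simultaneously. This proves (ii). $\square$

**Proof of Proposition 4.2**

Put $R=c\log n$. For both choices of $\varepsilon$ below, $R/L\to2c$ and $\varepsilon^{\psi(2c)}=n^{-(1/2+c-2\sqrt c)+o(1)}$.

*Upper bound.* Let $2c<c_*$, $\varepsilon=n^{-1/2}\log^2n$ and $m=\lceil2L^2\rceil$. Take $\lfloor n/m\rfloor$ observations at each of $\theta=1,\dots,m$. An empirical distribution function based on $N$ observations has uniform error above $t$ with probability at most $2e^{-2Nt^2}$ (Massart, 1990). So, with probability $1-o(1/n)$, all $m$ empirical distribution functions of $U$ have error at most $\varepsilon/4$.

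Fix a sequence in $\mathcal B_\infty$ that is dense for the maximum of these $m$ uniform distances. Let $\widehat C$ be its first member within $\varepsilon/2$ of the empirical functions, or $C_0$ if there is none. On the event above such a member exists, and Lemma A.1 applies to a multiple of $\widehat C$, with the true $C$ in the role of $D$.

For $0\le r\le1/10$ we have $C'(-r)\ge\frac12-\frac32(e^r-1)\ge\frac14$, so $|C(-R)|\ge1/40$. By (A.3) and (2), $d(P_{-R,\widehat C},P_{-R,C})\le\varepsilon^{\psi(2c)+o(1)}$ on that event, uniformly in $C$.

*Lower bounds.* Let $\varepsilon=n^{-1/2}/\log n$. If $C$ satisfies (3), each observation contributes at most $\varepsilon^2$ to the Kullback–Leibler divergence between the data laws under $C$ and $C_0$. By the chain rule and Pinsker's inequality, these laws are at distance $o(1)$, uniformly over designs.

If $2c<c_*$, take the example from Proposition 3.3(i). The risks at $C$ and $C_0$ add up to at least $(1-o(1))\,d(P_{-R,C},P_{-R,C_0})$, as required.

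If $2c>c_*$, fix an integer $J$ and apply Proposition 3.3(ii) to $J$ targets with disjoint supports. This gives $C_1,\dots,C_J\in\mathcal B_\infty$ satisfying (3), and disjoint sets $S_l$ with $P_{-R,C_l}(S_l)\to1$. Under $C_0$, some $l$ has $E\widehat P(S_l)\le1/J$. The risk at that $C_l$ is at least $1-1/J-o(1)$. Let $J\to\infty$. $\square$

**Proof of Proposition 6.1**

The odd function $\phi(w)=\log\{(1+w)/(1-w)\}$ maps the upper half of the unit disk onto the strip $0<{\rm Im}\,\phi<\pi/2$. It satisfies $|{\rm Im}\,\phi(w)|\le2\arctan|w|$, with equality on the imaginary axis.

(i) Fix $R<R'<t<1$, and normalize $C$ so that $C(t)=D(t)$. The function $\{C(tw^2)-D(tw^2)\}/D(t)$ is bounded by $2$ on the unit disk and by $\varepsilon$ on $[-1,1]$. The three-lines theorem in the variable $\phi$ gives
$$|C(z)-D(z)|\le2D(t)\,\varepsilon^{\omega(|z|/t)},\qquad|z|<t.$$
By Cauchy's estimate, $C'-D'=O(\varepsilon^{\omega(R'/t)})$ on $[-R,0]$, where $D'\ge1/4$. Hence $s^*<-R$ for small $\varepsilon$. The upper bound follows from (2) on letting $R'\downarrow R$ and $t\uparrow1$.

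For the lower bound, let $C'=D'+\Delta$ with
$$\Delta(z)=\frac\varepsilon2\cos\left\{\frac{2L}\pi\,\phi(\sqrt z)\right\}.$$
This function is analytic in the unit disk and bounded there by $(\varepsilon/2)\cosh L\le1/2$. Its coefficients are therefore at most $1/2$ in absolute value, and they are real. Those of $D'$ are at least $1$, so $C$ is a power series of radius $1$. On $[0,1)$ we have $|\Delta|\le\varepsilon D'$, so $C$ is $\varepsilon$-close to $D$. On the negative axis,
$$\Delta(-r)=\frac\varepsilon2\cosh\left(\frac{4L}\pi\arctan\sqrt r\right).$$
Its integral over $(0,R)$ is $\varepsilon^{\omega(R)+o(1)}$, and its integral over $(0,R/2)$ is of smaller order. Comparing the probabilities of $\{U\le1/2\}$ as in (A.6) completes the proof of (i).

(ii) Let $Q$ be a polynomial square of degree $j$ such that $e^{-v}Q(v)$ is a density on $(0,\infty)$. For even $N$, put
$$C'(x)=D'(x)+\kappa N^{-j}x^NQ\big(N(1+x/R)\big).$$
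For small $\kappa>0$, independent of $N$, the absolute values of the coefficients of the added polynomial sum to at most $\varepsilon/2$. Thus $C$ is a power series $\varepsilon$-close to $D$, and $C'>0$ on $(-\infty,1)$.

At $\theta=-R$, the density of $N(1-U)$ on $(0,N)$ is proportional to
$$D'\big(-R(1-v/N)\big)+\kappa N^{-j}R^N(1-v/N)^NQ(v).$$
The first term is at most $1$, and $N^{-j-1}R^N\to\infty$. Since $(1-v/N)^N\le e^{-v}$, the normalized density converges locally uniformly to $e^{-v}Q(v)$. With $\lambda=N^{1/\alpha}$, the argument ends as in the proof of Proposition 3.3(ii). $\square$

## References

Batenkov, D., Demanet, L., Mhaskar, H. N., 2019. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 015011.

Demanet, L., Townsend, A., 2019. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 297–331.

Grosse-Erdmann, K.-G., 1999. Universal families and hypercyclic operators. *Bulletin of the American Mathematical Society*, 36, 345–381.

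Ishwaran, H., 1996. Uniform rates of estimation in the semiparametric Weibull mixture model. *Annals of Statistics*, 24, 1572–1585.

Jana, S., Polyanskiy, Y., Wu, Y., 2020. Extrapolating the profile of a finite population. *Proceedings of the Conference on Learning Theory*, PMLR 125.

Kus, C., 2007. A new lifetime distribution. *Computational Statistics & Data Analysis*, 51, 4497–4509.

Marshall, A. W., Olkin, I., 1997. A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. *Biometrika*, 84, 641–652.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Morais, A. L., Barreto-Souza, W., 2011. A compound class of Weibull and power series distributions. *Computational Statistics & Data Analysis*, 55, 1410–1425.

Morais, A. L., Ferrari, S. L. P., 2014. A class of regression models for parallel and series systems with a random number of components. arXiv:1405.7746.

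Orlitsky, A., Suresh, A. T., Wu, Y., 2016. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, 13283–13288.

Polyanskiy, Y., Suresh, A. T., Wu, Y., 2017. Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*, PMLR 65.

Szegő, G., 1975. *Orthogonal Polynomials*. American Mathematical Society, Providence. Fourth edition.

Trefethen, L. N., 2020. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 901–915.

Valero, J., Ginebra, J., 2025. On statistical model extensions based on randomly stopped extremes. *SORT*, 49, 43–72.
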